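# Scale-Free Block Models Have No Hard Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse block models with many communities are believed to have a *hard phase*, in which no efficient algorithm is as accurate as the best estimator. We determine which degree distributions allow such a phase. In the degree-corrected block model, let $\Lambda(w)$ be the mean number of heavier neighbors of a vertex of expected degree $w$.

If $\Lambda$ is nondecreasing, then belief propagation with any positive fraction of revealed labels is optimal, for every number of communities and every signal strength. Otherwise it is suboptimal in some model with the same degree profile, and closing the gap is as hard as beating belief propagation in the ordinary block model. For power laws, the dividing exponent is 3.

For exponents between 2 and 3, we give a linear-time algorithm that comes arbitrarily close to the optimal accuracy. It uses no revealed labels and no parameter of the model.

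**Keywords:** Community Detection; Degree-Corrected Block Model; Belief Propagation; Information-Computation Gap.

## 1. Introduction

The Stochastic Block Model (SBM) is the standard benchmark for graph clustering. When the average degree is bounded, some vertices must be misclassified, and the goal is to classify as many as possible. For two symmetric communities, an efficient algorithm does so. For many communities, Decelle et al. (2011) predicted a hard phase: exhaustive search beats belief propagation (BP), and no efficient algorithm beats BP. This is one of the main examples of a gap between information and computation.

That picture was drawn for graphs whose vertices all have the same expected degree. Cohen-Addad, Mallmann-Trenn and Saulpic (2022) stressed that social networks are very different, and asked whether heterogeneous degrees make recovery harder or easier. They obtained exact recovery in linear time, in a directed model where each vertex has its own edge probabilities. Their condition requires at least logarithmic degree at every vertex, whereas most vertices of a power-law network have bounded degree.

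We study their question for sparse graphs, in the undirected *Degree-Corrected Block Model* (DCBM) of Karrer and Newman (2011). Each vertex has a hidden label in $[k]$ and an independent weight $W\sim\nu$, which is its expected degree. A *community structure* $(\pi,B)$ specifies the community sizes and the relative edge densities. Does the hard phase survive when $\nu$ is a power law? More generally, for which $\nu$ does it exist?

### 1.1. Our Results

The answer depends on one function. Let $m=\mathbb E W<\infty$, and define
$$S(w)=\frac{\mathbb E[W\mathbf 1\{W>w\}]}{m},\qquad \Lambda(w)=w\,S(w).$$
A vertex of weight $w$ has on average $\Lambda(w)$ neighbors heavier than itself.

We call $\nu$ *scale-free* if $\Lambda$ is strictly increasing and $\mathbb P[W>w]\sim Cw^{1-\tau}$ for some $C>0$ and $\tau\in(2,3)$. The basic example is the Pareto law, with density proportional to $w^{-\tau}$ on $[w_0,\infty)$. Any density $\rho$ with $w^\tau\rho(w)$ nondecreasing and bounded also qualifies.

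Let $\mathrm{OPT}_n$ be the best expected accuracy of an estimator that has unlimited time and knows all parameters, including the weight of every vertex.

**Theorem 1** *Let $\nu$ be scale-free and let $(\pi,B)$ be any community structure. Then $\mathrm{OPT}_n$ converges. For every $\delta>0$ there is an integer $\ell$ such that, for all large $n$, the algorithm* OptimalRecovery$(G,\ell)$ *has expected accuracy at least $\mathrm{OPT}_n-\delta$. The algorithm has no other input, and with high probability it performs $O(\ell k^2(n+|E|))$ arithmetic operations. For Pareto weights one can take $\ell=O(\log(1/\delta))$.*

The monotonicity of $\Lambda$ is the right condition. To state this, we use the usual setting for BP, in which each label is revealed independently with probability $\varepsilon$. Let $\mathrm{OPT}_n(\varepsilon)$ be the best accuracy in that setting, and $\mathrm{BP}(\varepsilon)$ the limiting accuracy of BP.

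**Theorem 2** *Let $\nu$ have finite mean.*

*(a) If $\Lambda$ is nondecreasing, then $\mathrm{OPT}_n(\varepsilon)\to\mathrm{BP}(\varepsilon)$ for every community structure and every $\varepsilon\in(0,1)$.*

*(b) Otherwise, there are $c,g,\varepsilon_0>0$ and a symmetric assortative community structure such that, after all weights are multiplied by $c$,*
$$\limsup_n \mathrm{OPT}_n(\varepsilon)\ge \mathrm{BP}(\varepsilon)+g\qquad\text{for all }\varepsilon\in(0,\varepsilon_0].$$
*Moreover, suppose that a polynomial-time algorithm has accuracy at least $\mathrm{OPT}_n(\varepsilon)-g$ for one such $\varepsilon$. Then a polynomial-time algorithm with access to samples from $\nu$ beats BP by a constant, for infinitely many $n$, in an SBM with revealed labels.*

Multiplying the weights by a constant does not affect the monotonicity of $\Lambda$, so Theorem 2 classifies all degree profiles. Pareto laws fall under (a) exactly when $\tau\le3$. The statements about BP are unconditional. They extend to all efficient algorithms under the conjecture that BP is the best efficient algorithm for the SBM with revealed labels (Decelle et al., 2011; Zhang et al., 2014).

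When $k$ is fixed, the Kesten–Stigum bound is the exact threshold for nontrivial recovery even slightly above exponent 3. For constant weights and $k\ge5$ this is false in general.

**Theorem 3** *For every $k\ge2$ there is $\eta>0$ such that the following holds for Pareto weights with $3<\tau<3+\eta$, uniform $\pi$ and every $B$. Let $d=\mathbb EW^2/m$, and let $\lambda$ be the second largest eigenvalue in absolute value of the matrix $(\pi_jB_{ij})$.*

- *If $d\lambda^2\le1$, then $\mathrm{OPT}_n\to1/k$ and $\lim_{\varepsilon\to0}\limsup_n\mathrm{OPT}_n(\varepsilon)=1/k$.*
- *If $d\lambda^2>1$, then $\inf_{\varepsilon>0}\mathrm{BP}(\varepsilon)>1/k$.*

For $\tau\ge3$ our positive results use revealed labels. We remove them only for $\tau<3$.

### 1.2. Technical Contributions

**Challenges** The neighborhood of a typical vertex is a tree. No estimator does better than one that is told every label on the boundary of this tree, while an algorithm can hope to know only a few of them. We must show that the two situations give the same accuracy. This is a uniqueness statement for a recursion on probability laws over the $k$-simplex. Known proofs require two communities or a strong signal, and for the SBM the statement is false in general.

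**Contribution** We never compute the recursion. Suppose that each message received by a vertex is kept with probability $t$ and erased otherwise. A vertex of weight $w$ then knows exactly what a vertex of weight $tw$ would know without erasures. Under a power law, multiplying all weights by $t$ is no worse than keeping a fraction $t^{\tau-2}$ of the neighbors intact and erasing the rest. One level higher in the tree, the fraction of surviving messages is therefore $t^{\tau-2}$. For $\tau<3$, iterating this map drives any $t>0$ to 1. Nothing in this argument depends on the communities.

The graph itself supplies the first labels. Vertices of degree close to $\sqrt n$ form a dense subgraph, which is easy to cluster and reveals the parameters. A greedy rule then passes labels from each degree scale to the next, down to vertices of large constant degree.

For the converse we count information. With many communities and weak edges, BP learns almost nothing about vertices below a weight at which $\Lambda$ is too small. If the best estimator did no better, edges at those vertices would keep bringing new information as the density grows. When $\Lambda$ fails to be nondecreasing, the total would exceed the entropy of the labels.

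### 1.3. Related Work

For two symmetric communities, Mossel, Neeman and Sly (2016) reached the optimal accuracy at high signal strength. Yu and Polyanskiy (2024) removed that restriction, and Hopkins et al. (2026) gave a robust version. For more communities, optimal algorithms are known when the signal is strong enough (Chin and Sly, 2021; Gu and Polyanskiy, 2023). Kanade, Mossel and Schramm (2016) studied local algorithms with revealed labels. Our reduction to trees follows these works. The idea of comparing two BP trajectories through a degradation parameter is due to Yu and Polyanskiy, whose parameter is the noise of a binary symmetric channel.

In the symmetric SBM, the Kesten–Stigum bound is sharp for $k=3,4$ at large degree (Mossel, Sly and Sohn, 2023), and for $k=3$ at all degrees (OpenAI, 2026). It can be crossed in exponential time for $k\ge5$ (Banks et al., 2016; Abbe and Sandon, 2018).

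**Degree Heterogeneous Models** Gulikers, Lelarge and Massoulié (2017, 2018) found the threshold for nontrivial recovery in the two-community DCBM. Their algorithm requires bounded weights, and their impossibility result allows power laws of exponent above 8. Results for growing degrees include minimax rates (Gao et al., 2018) and exact recovery (Arts, 2026). We know of no earlier weight law with a giant component for which efficient optimal recovery was proved for every community structure.

Several ideas here have relatives in other areas. Irregular degrees make iterative decoding of erasure codes optimal (Luby et al., 2001), and our converse is an area argument of the kind used by Méasson, Montanari and Urbanke (2008). Physicists have observed that heavy tails suppress first-order transitions (Dorogovtsev et al., 2004). Our greedy step adapts the procedure Update of Cohen-Addad et al. (2022). Working downward from the hubs was used for graph matching by Bringmann et al. (2014), and our test on the hubs is that of Zhang, Levina and Zhu (2017).

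### 1.4. Model and Notation

A *community structure* consists of a positive probability vector $\pi$ on $[k]$, $k\ge2$, and a symmetric nonnegative matrix $B$ with distinct rows, such that $\sum_j\pi_jB_{ij}=1$ for all $i$. The last condition is the usual one ensuring that degrees do not reveal labels. We write $P_{ij}=\pi_jB_{ij}$. The matrix $P$ is stochastic and reversible with respect to $\pi$.

**Definition 4 (DCBM)** *Let $\nu$ be a law on $(0,\infty)$ with mean $m$. A graph $G$ on $n$ vertices is generated as follows.*

1. *The pairs $(W_v,\sigma_v)$ are drawn independently from $\nu\otimes\pi$.*
2. *Each pair $u\ne v$ is independently joined by a Poisson number of edges, with mean $W_uW_vB_{\sigma_u\sigma_v}/(mn)$.*

The parameters $\nu,\pi,B$ are fixed as $n\to\infty$, and implicit constants may depend on them. The SBM is the case of constant weights. Our algorithm ignores edge multiplicities, so Theorem 1 also holds for the underlying simple graph. We write $A$ for the adjacency matrix of that graph and $\deg$ for its degrees.

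The *accuracy* of a labeling is the fraction of correct labels, maximized over renamings of the labels. When some labels are revealed, no renaming is allowed. The estimators defining $\mathrm{OPT}_n$ and $\mathrm{OPT}_n(\varepsilon)$ see $G$ and all the weights. Finally, $W^*$ has the size-biased law $\nu^*(dw)=w\,\nu(dw)/m$, so that $S(w)=\mathbb P[W^*>w]$.

## 2. Description of the Algorithm

Define
$$V_r=\{v:2^r\le\deg v<2^{r+1}\},\qquad R=\lfloor\log_2(\sqrt n/\log n)\rfloor,\qquad N=\lceil\log^{12}n\rceil.$$
The first phase clusters $N$ vertices of $V_R$, estimates $\pi$ and $P$, and labels the layers down to $V_{\ell^2}$. We call the vertices of $V_{\ell^2}$ *seeds*. The second phase runs BP from the seeds. Ties go to the smallest index. If an instruction is undefined, the labels it concerns are arbitrary.

**Algorithm 1** Update$(U,U')$

*Input:* a labeled set $U$ and a set $U'$. *Output:* labels on $U'$.

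1. For each $v\in U'$, let $f_v$ be the empirical distribution of the labels of its neighbors in $U$.
2. Give $v$ the label $\hat\sigma_v=i$ that minimizes $\|f_v-\hat P_i\|_1$, where $\hat P_i$ is row $i$ of $\hat P$.

**Algorithm 2** Phase1$(G,\ell)$

*Output:* estimates $\hat\pi,\hat P$ and labels on the seeds.

1. Let $H$ consist of the first $N$ vertices of $V_R$. For $u,z\in H$, set
$$Y_{uz}=\frac{nA_{uz}}{\deg u\,\deg z},\qquad Q_{uz}=\frac1N\sum_{x\in H}Y_{ux}Y_{zx}.$$
2. Link $u,v\in H$ if $|Q_{uz}-Q_{vz}|\le1/\log n$ for all $z\in H\setminus\{u,v\}$. Let $H_1,H_2,\dots$ be the resulting components, and give the label $i$ to $H_i$.
3. Set $\hat\pi_i=|H_i|/N$ and $\hat P_{ij}=\sum_{u\in H_i,v\in H_j}Y_{uv}\big/\sum_{u\in H_i,v\in H}Y_{uv}$.
4. Call Update$(H,V_R\setminus H)$.
5. For $r=R-1$ down to $\ell^2$, call Update$(V_{r+1},V_r)$.

**Algorithm 3** Phase2$(G,\ell)$

*Output:* labels on all vertices.

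1. For adjacent $u,v$, set $M^0_{u\to v}(i)=\hat P_{i\hat\sigma_u}$ if $u$ is a seed, and $M^0_{u\to v}(i)=1$ otherwise.
2. For $h=1,\dots,\ell-1$, set $M^h_{u\to v}(i)=\sum_j\hat P_{ij}\prod_{x\sim u,\,x\ne v}M^{h-1}_{x\to u}(j)$.
3. Give each $v$ the label $i$ that maximizes $\hat\pi_i\prod_{u\sim v}M^{\ell-1}_{u\to v}(i)$.

OptimalRecovery$(G,\ell)$ runs Phase1 and then Phase2. The computations inside $H$ take polylogarithmic time, and the calls to Update read each adjacency list at most once. Using prefix and suffix products, a round of Phase2 costs $O(k^2(n+|E|))$ operations when $k$ labels have been found.

## 3. Analysis of OptimalRecovery

We first compare the best estimator with BP on a tree. Section 3.2 shows that the seeds are almost all correct, and Section 3.3 concludes. The lemmas are proved in Appendix B.

### 3.1. Notations and Overview of the Proof

Let $T$ be the following random tree. The root has a weight drawn from $\nu$, and all other vertices have independent weights drawn from $\nu^*$. A vertex of weight $w$ has $\mathrm{Poi}(w)$ children. The root's label has law $\pi$, and labels pass from parent to child through $P$. This tree is the local limit of $G$ (Lemma 13).

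The *observation* $(\ell,\varepsilon,t)$ consists of the shape of $T$ to depth $\ell$, together with some labels. Those at depth less than $\ell$ are revealed with probability $\varepsilon$, and those at depth $\ell$ with probability $t$, all independently. Let $\alpha_\ell(\varepsilon,t)$ be the best probability of guessing the root's label from this observation. The shape and weights are independent of the labels, so showing the weights as well changes nothing.

The accuracy of $\ell$ rounds of BP with revealed labels tends to $\alpha_\ell(\varepsilon,0)$, and $\mathrm{BP}(\varepsilon)$ is the increasing limit of these numbers. Revealing the whole boundary gives an upper bound on all estimators.

**Lemma 5** *For all $\ell$ and $\varepsilon$, we have $\limsup_n\mathrm{OPT}_n(\varepsilon)\le\alpha_\ell(\varepsilon,1)$ and $\limsup_n\mathrm{OPT}_n\le\alpha_\ell(0,1)$.*

A *channel* $K$ maps a label to a random output. We use the following notation.

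- $K\succeq K'$ means that $K'$ can be simulated from the output of $K$, without access to the label.
- $tK$ returns the output of $K$ with probability $t$, and an erasure symbol otherwise.
- $K^{[s]}$ returns a $\mathrm{Poi}(s)$ number of independent outputs of $K$ on the same input.
- $\mathcal T_\varepsilon K$, on input $i$, draws $j$ from $P_i$. With probability $\varepsilon$ it returns $j$. Otherwise it draws $W^*$ and returns $(W^*,K^{[W^*]}(j))$.

View $P$ as a channel. In the observation $(\ell,\varepsilon,t)$, each branch at the root is then equivalent to an output of $\mathcal T_\varepsilon^{\ell-1}(tP)$. Define
$$\kappa(t)=\inf_{w>0}\frac{S(w/t)}{S(w)}\quad(0<t\le1),\qquad\kappa(0)=0.$$
When $\Lambda$ is nondecreasing, $S$ is positive and $\kappa(t)\ge t$. The next lemma is the main step.

**Lemma 6** *Assume that $\Lambda$ is nondecreasing. If $K\succeq tK'$, then $\mathcal T_\varepsilon K\succeq t'\,\mathcal T_\varepsilon K'$, where $t'=\varepsilon+(1-\varepsilon)\kappa(t)$.*

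**Corollary 7** *Assume that $\Lambda$ is nondecreasing. Let $t_0\in[0,1]$ and $t_{h+1}=\varepsilon+(1-\varepsilon)\kappa(t_h)$. For every community structure,*
$$\alpha_\ell(\varepsilon,1)-\alpha_\ell(\varepsilon,t_0)\le m(1-t_{\ell-1}).$$

**Proof** By induction, $\mathcal T_\varepsilon^{\ell-1}(t_0P)\succeq t_{\ell-1}\mathcal T_\varepsilon^{\ell-1}P$. From the observation $(\ell,\varepsilon,t_0)$ we can therefore simulate the observation $(\ell,\varepsilon,1)$, with each branch at the root erased with probability $1-t_{\ell-1}$. The root has $m$ children on average. So some branch is erased with probability at most $m(1-t_{\ell-1})$. ■

Take $t_0=0$ and $\varepsilon>0$. Since $\kappa(t)\ge t$, we get $1-t_h\le(1-\varepsilon)^h$. By Lemma 5, every limit point of $\mathrm{OPT}_n(\varepsilon)$ lies between $\alpha_\ell(\varepsilon,0)$ and $\alpha_\ell(\varepsilon,0)+m(1-\varepsilon)^{\ell-1}$. Letting $\ell\to\infty$ proves Theorem 2(a).

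### 3.2. Analysis of Algorithm Phase1

In the rest of Section 3, $\nu$ is scale-free, and $\gamma$ denotes a small positive constant that may change between occurrences.

**Lemma 8** *With high probability, after a renaming of the labels, the sets $H_i$ are the intersections of $H$ with the $k$ communities, and all of $V_R$ is labeled correctly. Moreover $\hat\pi\to\pi$ and $\hat P\to P$ in probability.*

Let $\Delta=\min_{i\ne i'}\|P_i-P_{i'}\|_1>0$. Call $v\in V_r$ *atypical* if it has no neighbor in $V_{r+1}$, or if the empirical distribution of the true labels of those neighbors is at $\ell_1$-distance more than $\Delta/4$ from $P_{\sigma_v}$.

**Lemma 9** *There is $r_0$ such that, for all large $n$, all $r_0\le r<R$ and every $v$,*
$$\mathbb P[v\in V_r\text{ and }v\text{ is atypical}]\le\exp(-2^{\gamma r}).$$

**Corollary 10** *For large $\ell$, outside an event of probability $o(1)$, the expected number of mislabeled seeds is at most $n\exp(-2^{\gamma\ell^2})$.*

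**Proof** Work on the event of Lemma 8, with $\|\hat P_i-P_i\|_1<\Delta/4$ for all $i$. A mislabeled vertex of $V_r$ is then atypical or has a mislabeled neighbor in $V_{r+1}$. Hence every mislabeled seed is reached from an atypical vertex by a path that descends one layer per step. A vertex of $V_r$ starts at most $2^{r(r+1)}$ such paths. By Lemma 9, the expected count is at most $n\sum_{r\ge\ell^2}2^{r(r+1)}\exp(-2^{\gamma r})$. This has the stated form with a smaller $\gamma$. ■

### 3.3. Analysis of Algorithm Phase2

A vertex at depth $\ell$ in $T$ has the degree of a seed with probability
$$t_0=\mathbb P\big[2^{\ell^2}\le1+\mathrm{Poi}(W^*)<2^{\ell^2+1}\big].$$
These events are independent of each other, of the labels, and of the shape to depth $\ell$. Thus the seeds provide the observation $(\ell,0,t_0)$.

**Lemma 11** *With this $t_0$ and $t_{h+1}=\kappa(t_h)$, we have $t_{\ell-1}\to1$ as $\ell\to\infty$. For Pareto weights, $1-t_{\ell-1}=O(\ell^2(\tau-2)^\ell)$.*

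**Lemma 12** *For large fixed $\ell$, the expected accuracy of* OptimalRecovery$(G,\ell)$ *is at least $\alpha_\ell(0,t_0)-O(2^{-\ell})-o(1)$.*

By Lemma 12, Corollary 7 and Lemma 5, the expected accuracy is at least
$$\limsup_n\mathrm{OPT}_n-m(1-t_{\ell-1})-O(2^{-\ell})-o(1).$$
It is also at most $\mathrm{OPT}_n$. Lemma 11 now gives all the claims of Theorem 1.

## Appendix A. Auxiliary Claims

The first claim is standard for inhomogeneous random graphs (Bollobás et al., 2007). We recall why a finite mean suffices.

**Lemma 13** *Fix $h$. The balls of radius $h$ around vertices 1 and 2, with their labels and weights, converge in total variation to two independent copies of $T$ cut at depth $h$. Consequently, the fraction of vertices whose labeled ball is isomorphic to a given finite labeled tree converges in probability to the probability of that tree.*

**Proof** Explore the balls breadth first, exposing the weight and label of each vertex when it is discovered. Given the history, the undiscovered vertices have independent types $(w',j)$. Their density with respect to $\nu\otimes\pi$ is proportional to $\exp(-w'\sum_uW_uB_{\sigma_uj}/(mn))$, where $u$ ranges over the processed vertices. This density tends boundedly to 1.

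The new neighbors of a vertex of type $(w,i)$ thus form a binomial point process. By dominated convergence, its intensity tends in total variation to $wP_{ij}\nu^*(dw')$, so it converges to the Poisson process with that intensity. Multiple edges and edges between discovered vertices have probability $o(1)$. Since $T$ cut at depth $h$ is almost surely finite, the first claim follows. Chebyshev's inequality gives the second. ■

**Fact 14 (Poisson information rate; see Guo et al., 2008)** *Let $X$ take finitely many values. Given $X$, let $Z_1,\dots,Z_p$ be independent Poisson variables with means $c\mu_e(X)$. Write $\phi(x)=x\log x$, and let $\langle\cdot\rangle$ denote expectation given $Z$. Then*
$$\frac{d}{dc}I(X;Z)=\sum_e\mathbb E\big[\langle\phi(\mu_e)\rangle-\phi(\langle\mu_e\rangle)\big].$$

**Fact 15** *Let $\nu$ be scale-free and fix $\beta\in(0,\tau-2)$.*

1. *$S$ is continuous, $S(w)\sim C'w^{2-\tau}$ for some $C'>0$, and $\mathbb E(W^*)^\beta<\infty$.*
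2. *$\nu\big((w,(1+\eta)w]\big)\le\eta\,mS(w)/w$ for all $w,\eta>0$.*
3. *Given $W_v=w$ and $\sigma_v$, the degree of $v$ is binomial. Its mean is nondecreasing in $w$, is at most $w$, and equals $w(1-O(n^{-\beta/2}))$ for $w\le\sqrt n$.*

**Proof** The monotonicity of $\Lambda$ gives $S(w)\ge S((1+\eta)w)\ge S(w)/(1+\eta)$. This yields continuity and item 2. The rest of item 1 follows by integrating the tail of $W$. For item 3, use $x-x^{1+\beta}\le1-e^{-x}\le x$ and $\mathbb EW^{1+\beta}<\infty$. ■

## Appendix B. Proofs of the Upper Bound

### B.1. Proofs of Section 3.1

**Proof of Lemma 5** By symmetry, $\mathrm{OPT}_n(\varepsilon)$ is the best probability of guessing $\sigma_1$. Let $U$ be the set of vertices at distance less than $\ell$ from vertex 1, and give the estimator all labels outside $U$. On assignments consistent with the revealed labels, the posterior of $\sigma_U$ is proportional to
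$$\prod_{u\in U}\pi_{\sigma_u}\prod_{\text{edges }uv\text{ meeting }U}B_{\sigma_u\sigma_v}\cdot\exp\Big(-\sum_{\text{pairs }uv\text{ meeting }U}\frac{W_uW_vB_{\sigma_u\sigma_v}}{mn}\Big).$$
By Lemma 13, the size and total weight of $U$ are bounded in probability. By the law of large numbers, $\sum_vW_vB_{i\sigma_v}/(mn)\to1$ for each $i$. The sum in the exponent is therefore $\sum_{u\in U}W_u+o(1)$ in probability, uniformly over assignments on $U$. The remaining factors define the posterior on the tree given the observation $(\ell,\varepsilon,1)$. Lemma 13 now gives the first claim.

For the second claim, take an estimator that uses no revealed labels, and rename its output to fit the revealed labels best. The revealed vertices are an independent random sample, so this renaming is within $o(1)$ of the best one. Hence $\mathrm{OPT}_n\le\mathrm{OPT}_n(\varepsilon)+o(1)$ for each $\varepsilon>0$. Finally $\alpha_\ell(\varepsilon,1)\to\alpha_\ell(0,1)$ as $\varepsilon\to0$, because $T$ cut at depth $\ell$ is almost surely finite. ■

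**Proof of Lemma 6** First let $\varepsilon=0$. We may assume $t>0$. Put $X=tW^*$. Let $X'$ be $0$ with probability $1-\kappa(t)$, and have law $\nu^*$ otherwise. For all $w>0$,
$$\mathbb P[X>w]=S(w/t)\ge\kappa(t)S(w)=\mathbb P[X'>w].$$
So there is a coupling with $X'\le X$.

Take an output $(W^*,K^{[W^*]}(j))$ of $\mathcal T_0K$. Convert each output of $K$ into an output of $tK'$, and discard the erasures. By Poisson thinning, we now hold $(X,K'^{[X]}(j))$. Draw $X'$ from its conditional law given $X$. If $X'=0$, return an erasure. Otherwise keep each remaining output with probability $X'/X$, and return the result together with $X'$. The pair returned has the law of $(W^*,K'^{[W^*]}(j))$. This proves $\mathcal T_0K\succeq\kappa(t)\mathcal T_0K'$.

For general $\varepsilon$, it follows that from $\mathcal T_\varepsilon K$ we can simulate a channel with three outcomes. It returns $j$ with probability $\varepsilon$, an output of $\mathcal T_0K'$ with probability $(1-\varepsilon)\kappa(t)$, and an erasure with probability $1-t'$. When $j$ is returned, keep it with probability $t'$, and otherwise use it to generate $(W^*,K'^{[W^*]}(j))$. The three outcomes now have probabilities $t'\varepsilon$, $t'(1-\varepsilon)$ and $1-t'$. This is the channel $t'\mathcal T_\varepsilon K'$. ■

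### B.2. Proofs of Section 3.2

**Proof of Lemma 8** Let $D=2^R$ and $V^*=\{v:D\le W_v<2D\}$. Let $H^*$ consist of the first $N$ vertices of $V^*$. We first show that $H=H^*$ with high probability.

By Fact 15 and the Chernoff bound, with high probability every vertex of weight in $[D/2,4D]$ has degree $(1\pm n^{-\gamma})W_v$, and no other vertex lies in $V_R$. On this event, a vertex in the symmetric difference of $V_R$ and $V^*$ has weight within a factor $1\pm2n^{-\gamma}$ of $D$ or $2D$. By Fact 15, such a weight has probability $O(n^{-\gamma}D^{1-\tau})$, whereas $\mathbb P[v\in V^*]=\Theta(D^{1-\tau})$.

Consider the first $\lceil ND^{\tau-1}\log n\rceil$ vertices. This number is less than $n$ because $\tau<3$. With high probability, at least $N$ of them are in $V^*$ and none is in the symmetric difference. Hence $H=H^*$.

Now condition on all weights and labels. This fixes $H^*$ and leaves the edges independent. For $u\ne v$ in $H^*$, the variable $Y^*_{uv}=nA_{uv}/(W_uW_v)$ lies in $[0,4\log^2n]$ and has mean $B_{\sigma_u\sigma_v}/m+O(\log^{-2}n)$. With high probability, $Y_{uv}=(1+O(n^{-\gamma}))Y^*_{uv}$ for all these pairs.

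Let $\tilde\pi$ be the empirical distribution of the labels in $H^*$, which tends to $\pi$. By Hoeffding's inequality and a union bound over $N^2$ pairs, with high probability
$$Q_{uz}=m^{-2}\sum_j\tilde\pi_jB_{\sigma_uj}B_{\sigma_zj}+O(\log^{-3/2}n)\qquad\text{for all }u\ne z\text{ in }H.$$
So vertices with equal labels are linked. If $\sigma_u=i\ne i'=\sigma_v$, compare the values of $Q_{uz}-Q_{vz}$ for a vertex $z$ of label $i$ and one of label $i'$. They differ by $m^{-2}\sum_j\pi_j(B_{ij}-B_{i'j})^2+o(1)$, which is bounded away from zero. So $u$ and $v$ are not linked. This identifies the sets $H_i$ and shows that $\hat\pi=\tilde\pi$. Hoeffding's inequality also gives $N^{-2}\sum_{u\in H_i,v\in H_j}Y_{uv}\to\pi_i\pi_jB_{ij}/m$, and hence $\hat P\to P$.

Finally, let $v\notin H^*$ have weight in $[D/2,4D]$. Put $\mu_v=W_v\sum_{x\in H^*}W_x/(mn)=\Theta(\log^{10}n)$. Labels are independent of weights, so community $j$ holds a fraction $\pi_j+o(1)$ of the weight of $H^*$. The number of neighbors of $v$ in $H^*$ with label $j$ is thus a sum of independent indicators with mean $(P_{\sigma_vj}+o(1))\mu_v$. By the Chernoff bound, $f_v=P_{\sigma_v}+o(1)$ for all such $v$ simultaneously. They are all labeled correctly. ■

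**Proof of Lemma 9** Let $D=2^r$, and fix $\eta>0$ small in terms of $\Delta$, $k$ and $\tau$. Define
$$I^-=[2D(1+\eta),4D(1-\eta)],\qquad I^+=[2D(1-\eta),4D(1+\eta)],\qquad s=\nu^*([2D,4D)).$$
By Fact 15, for large $D$ we have $s=\Theta(D^{2-\tau})$ and $\nu^*(I^\pm)=(1+O(\eta))s$.

If $W_v\notin[D/2,4D]$, then $v\in V_r$ has conditional probability at most $e^{-\gamma D}$. So condition on $W_v=w\in[D/2,4D]$ and $\sigma_v=i$.

Call $x$ *misplaced* if $W_x\in I^-$ and $x\notin V_{r+1}$, or if $W_x\notin I^+$ and $x\in V_{r+1}$. Given the weight and label of $x$ and the edge $vx$, the degree of $x$ is one plus a binomial variable. By Fact 15, $x$ is then misplaced with probability at most $e^{-\gamma D}$. Hence $v$ has a misplaced neighbor with probability at most $4De^{-\gamma D}$.

Let $X_j^\pm$ count the neighbors of $v$ with label $j$ and weight in $I^\pm$. If no neighbor is misplaced, the number of neighbors in $V_{r+1}$ with label $j$ lies between $X_j^-$ and $X_j^+$. Since $D^2/n=o(1)$, both variables are binomial with mean $(1+O(\eta))wsP_{ij}$. Each is within $\eta ws$ of its mean, except with probability $\exp(-\gamma D^{3-\tau})$. When all these events hold, $v$ is not atypical. Summing the failure probabilities proves the lemma. ■

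### B.3. Proofs of Section 3.3

**Proof of Lemma 11** By Fact 15, $t_0=\Theta(2^{-\ell^2(\tau-2)})\ge2^{-\ell^2}$ for large $\ell$. Also $S(w)=\Theta(\min(1,w^{2-\tau}))$, which gives $\kappa(t)=\Omega(t^{\tau-2})$. So there are $\theta<1$ and $t_*>0$ such that $\kappa(t)\ge t^\theta$ for $t\le t_*$. The sequence $t_h$ therefore exceeds $t_*$ after $O(\log\ell)$ steps.

Since $\kappa$ is nondecreasing, it remains to show that its iterates $s_h$ from $t_*$ tend to 1. They increase to a limit $s$. The monotonicity of $\Lambda$ gives $s_{h+1}=\kappa(s_h)\ge(s_h/s)\kappa(s)$, so $s\ge\kappa(s)$.

Suppose that $s<1$. The function $w\mapsto S(w/s)/S(w)=s\Lambda(w/s)/\Lambda(w)$ is continuous and larger than $s$. Its limits at $0$ and $\infty$ are $1$ and $s^{\tau-2}$, which also exceed $s$. Hence $\kappa(s)>s$, a contradiction.

For Pareto weights, $\kappa(t)=t^{\tau-2}$. Thus $1-t_{\ell-1}\le(\tau-2)^{\ell-1}\log(1/t_0)$. ■

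**Proof of Lemma 12** We first show that few vertices are affected by a mislabeled seed. Let $Z_h$ be the size of generation $h$ of $T$, and take $\beta$ from Fact 15. Subadditivity of $x^\beta$ gives $\mathbb E[Z_{h+1}^\beta\mid Z_h]=O(Z_h)$. With $z_h=2^{\ell(2/\beta)^h}$, Markov's inequality yields
$$\mathbb P[Z_h\le z_h,\ Z_{h+1}>z_{h+1}]=O(1/z_h).$$
So, except with probability $O(2^{-\ell})$, all vertices within distance $\ell$ of the root have degree at most $z=z_{\ell+1}+1$.

A given seed is joined to at most $z^\ell=\exp(2^{O(\ell)})$ vertices by paths of length $\ell$ whose vertices all have degree at most $z$. Call $v$ *clean* if its ball of radius $\ell+1$ is a tree and all seeds at distance $\ell$ from $v$ are labeled correctly. By Lemma 13 and Corollary 10, the expected fraction of vertices that are not clean is at most
$$O(2^{-\ell})+\exp\big(2^{O(\ell)}-2^{\gamma\ell^2}\big)+o(1)=O(2^{-\ell})+o(1).$$

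The *pattern* of $v$ is the isomorphism type of its ball of radius $\ell$, with the seeds at distance $\ell$ marked by their true labels. For a clean vertex, the scores in the last step of Phase2 are polynomials in $(\hat\pi,\hat P)$ that depend only on the pattern. At $(\pi,P)$ they are proportional to the posterior given the observation $(\ell,0,t_0)$.

Fix a finite family of patterns of positive probability. By Lemma 8, with high probability the algorithm assigns to each of them one label that maximizes this posterior. By Lemma 13, the frequency of each pair (pattern, true label of $v$) converges to its probability in $T$. Letting the family exhaust all patterns gives the claim. ■

## Appendix C. Proof of the Lower Bound

This appendix proves Theorem 2(b). Let $\pi$ be uniform on $[k]$, and for $a>0$ put
$$B_{ij}=1+\frac1k\Big(\mathbf 1\{i=j\}-\frac1k\Big),\qquad c=2ak^3\log k.$$
The symbols $W_v,m,S,\Lambda$ refer to the unscaled weights, so the pair $uv$ has edge rate $cW_uW_vB_{\sigma_u\sigma_v}/(mn)$. Given a threshold $b$, call $v$ *hidden* if $W_v\le b$ and its label is not revealed.

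**Lemma 16** *Suppose that $\bar ab(S(b)+\bar\varepsilon)<1$. There is a sequence $\zeta_k\to0$ with the following property. For all $a\le\bar a$, $\varepsilon\le\bar\varepsilon$ and $\ell$, the probability that the root is hidden and is guessed correctly from the observation $(\ell,\varepsilon,0)$ is at most $\zeta_k$.*

**Proof** In this proof $o(1)$ refers to $k\to\infty$. Choose $\eta>0$ with $\bar ab(S(b)+\bar\varepsilon+\eta)\le1-2\eta$. For a non-root vertex at depth $\ell-h$, let $p$ be the posterior of its label given the observations in its subtree. Let $x_h=\mathbb E\max_ip_i$, so that $x_0=1/k$. We show by induction that $x_h\le S(b)+\bar\varepsilon+\eta$ for large $k$.

If the parent has label $i$, the likelihood of these observations relative to their marginal law is
$$L_i=\sum_jB_{ij}p_j=1+(p_i-1/k)/k.$$
We have $\sum_i(L_i-1)=0$, $|L_i-1|\le1/k$ and $\sum_i(L_i-1)^2\le k^{-2}\max_ip_i$. For the parent's true label $\sigma$, Taylor's formula gives
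$$\mathbb E\log L_\sigma=\frac1k\sum_i\mathbb E[L_i\log L_i]\le(1+o(1))\frac{x_h}{2k^3},\qquad\mathbb E\log^2L_\sigma\le\frac2{k^3}.$$

Suppose that the parent is hidden and has weight $w\le b$. Let $Z$ be the sum of $\log L_\sigma$ over its $\mathrm{Poi}(cw)$ children. By symmetry, the law of $Z$ given $\sigma$ does not depend on $\sigma$. Its mean is at most $(1-2\eta+o(1))\log k$, and its variance is at most $4\bar ab\log k$.

Change measure to the law under which the branches are independent of $\sigma$ and follow their marginal. This shows that every guess $\hat\sigma$ satisfies $\mathbb P[\hat\sigma=\sigma,\ Z\le y]\le e^y/k$. Take $y=(1-\eta)\log k$. By Chebyshev's inequality, the parent is guessed correctly with probability at most $\zeta_k=k^{-\eta}+O(1/\log k)$.

Hence $x_{h+1}\le S(b)+\bar\varepsilon+\zeta_k$, which completes the induction. The same estimate applies at the root. ■

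Let $\sigma'$ be a sample from the posterior of $\sigma$ given $(G,W)$. Put $\omega_v=W_v/\sum_xW_x$ and
$$y_n(a,b)=\mathbb E\max_\psi\sum_{v:W_v\le b}\omega_v\mathbf 1\{\psi(\sigma'_v)=\sigma_v\},$$
where $\psi$ ranges over the permutations of $[k]$. For fixed weights, consider the derivative in $a$ of $I(\sigma;G)/(n\log k)$, and let $\iota_n(a)$ be its expectation over the weights. Then $\iota_n\ge0$ and $\int_0^\infty\iota_n\le1$.

**Lemma 17** *For fixed $a,b,k$, as $n\to\infty$,*
$$\iota_n(a)\ge\frac m2\cdot\frac k{k+1}\Big(1-S(b)^2-3\sqrt{y_n(a,b)}\Big)-o(1).$$

**Proof** Let $\rho_{uv}=\mathbb P[\sigma_u=\sigma_v\mid G,W]$. On the range of $B$ we have $\phi''\ge k/(k+1)$, so
$$\langle\phi(B_{\sigma_u\sigma_v})\rangle-\phi(\langle B_{\sigma_u\sigma_v}\rangle)\ge\frac k{k+1}\cdot\frac{\rho_{uv}-\rho_{uv}^2}{2k^2}.$$
Apply Fact 14. All terms are nonnegative, $\rho_{vv}=1$, and $\sum_xW_x/(mn)\to1$ in probability. Therefore
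$$\iota_n(a)\ge\frac m2\cdot\frac k{k+1}\cdot k\,\mathbb E\sum_{u,v}\omega_u\omega_v(\rho_{uv}-\rho_{uv}^2)-o(1).$$

Each community has $\omega$-weight $1/k+o(1)$, so $k\,\mathbb E\sum\omega_u\omega_v\rho_{uv}\to1$. Next, $\sigma$ and $\sigma'$ are independent posterior samples. Hence
$$\mathbb E\sum_{u,v}\omega_u\omega_v\rho_{uv}^2=\mathbb E\|F\|_2^2,\qquad F_{ij}=\sum_v\omega_v\mathbf 1\{\sigma_v=i,\ \sigma'_v=j\},$$
where $\|\cdot\|_2$ is the Frobenius norm. Split $F=F^++F^-$ according to whether $W_v>b$.

The row sums of $F^+$ tend to $S(b)/k$, so $k\,\mathbb E\|F^+\|_2^2\le S(b)^2+o(1)$. The row and column sums of $kF^-$ are at most $1+o(1)$. By Birkhoff's theorem, $kF^-$ is then dominated entrywise by $1+o(1)$ times a convex combination of permutation matrices. Taking the inner product with $F^-$ gives $k\,\mathbb E\|F^-\|_2^2\le y_n+o(1)$. By Minkowski's inequality,
$$k\,\mathbb E\|F\|_2^2\le(S(b)+\sqrt{y_n})^2+o(1)\le S(b)^2+3\sqrt{y_n}+o(1).\qquad■$$

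**Lemma 18** *Suppose that $\Lambda$ is not nondecreasing. Then there are $0=a_0<a_1<\dots<a_q$ and $b_1,\dots,b_q>0$ with $a_p\Lambda(b_p)<1$ for all $p$, and*
$$\frac m2\sum_{p=1}^q(a_p-a_{p-1})\big(1-S(b_p)^2\big)>1.$$

**Proof** Let $J(a)=\sup\{1-S(b)^2:a\Lambda(b)<1\}$. This function is nonincreasing. By taking lower Riemann sums, it suffices to show that $\frac m2\int_0^\infty J>1$.

Let $X$ be the minimum of two independent copies of $W^*$, and let $\Lambda_*(w)=\inf_{b\ge w}\Lambda(b)$. Since $1-S(b)^2=\mathbb P[X\le b]$, we have $J(a)=\mathbb P[a\Lambda_*(X)<1]$. Hence $\int J=\mathbb E[1/\Lambda_*(X)]$. If $\Lambda_*$ vanishes at some $w>0$, then it vanishes everywhere and the integral is infinite. Otherwise
$$\frac m2\int_0^\infty J=\int\frac{w\big(S(w)+\frac12\nu^*(\{w\})\big)}{\Lambda_*(w)}\,\nu(dw).$$
The integrand is at least 1, and it exceeds 1 at any atom of $\nu$.

If $\nu$ has no atom, take $w_1<w_2$ with $\Lambda(w_1)>\Lambda(w_2)$. By continuity of $S$, there is $w_3\in(w_1,w_2)$ with $\Lambda(w_2)/w_1<S(w_3)<S(w_1)$. The interval $(w_1,w_3]$ has positive $\nu$-measure, and on it $\Lambda(w)\ge w_1S(w_3)>\Lambda(w_2)\ge\Lambda_*(w)$. So the integrand exceeds 1 there. ■

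**Proof of Theorem 2(b)** Take $a_p,b_p$ from Lemma 18, and let $\bar b=\max_pb_p$. Choose $\varepsilon_0\in(0,1/2]$ so that
$$\vartheta=\max_p\,a_pb_p(S(b_p)+\varepsilon_0)<1.$$
None of these numbers depends on $k$.

*The gap.* Apply Lemma 17 with $b=b_p$ on each interval $(a_{p-1},a_p]$, and integrate using Fatou's lemma. Since $\int\iota_n\le1$, Lemma 18 gives a constant $y_0>0$ with the following property. For every large $k$, there are $p$ and $a\in(a_{p-1},a_p]$ such that $\limsup_ny_n(a,b_p)\ge y_0$. Fix this $a$, write $b=b_p$, and put $g=my_0/(4\bar b)$.

Let $0<\varepsilon\le\varepsilon_0$. Rename $\sigma'$ to fit best the revealed labels of the vertices of weight at most $b$. Such vertices have $\omega_v\le(1+o(1))b/(mn)$. So the expected fraction of vertices that are hidden and correctly labeled is at least $(1-\varepsilon)(m/b)y_n-o(1)$. Along a subsequence, this is at least $2g-o(1)$.

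The optimal estimator maximizes each posterior marginal. It is therefore optimal on the hidden vertices and on the other vertices separately. By Lemma 16, hidden vertices contribute at most $g/8$ to the accuracy of BP once $k$ is large. This proves $\limsup_n\mathrm{OPT}_n(\varepsilon)\ge\mathrm{BP}(\varepsilon)+g$. It also shows that any algorithm of accuracy at least $\mathrm{OPT}_n(\varepsilon)-g$ correctly labels $(g-o(1))n$ hidden vertices in expectation, along the subsequence.

*The reduction.* Put $a'=\max(4,2a_q\bar b^2/m)$, and choose $\varepsilon'$ with $\vartheta<a'\varepsilon'<1$. Suppose that we are given an SBM on $2n$ vertices with the same $(\pi,B)$, constant weight $c'=2a'k^3\log k$, and labels revealed with probability $\varepsilon'$. Apply Lemma 16 with $\nu$ the point mass at 1 and $b=1$. It shows that BP has accuracy at most $\varepsilon'+g/8$ in this SBM when $k$ is large.

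We build an instance of our DCBM. Draw $n$ weights and the set of revealed vertices. Draw fresh labels for all vertices that are not hidden. Identify the hidden vertices with distinct unrevealed vertices of the SBM, of which there are at least $n$ with high probability. Then generate the edges as follows.

- Between two vertices that are not hidden, sample the edges directly.
- Between hidden vertices $u,v$, keep each SBM edge with probability $2cW_uW_v/(mc')\le1$.
- For a hidden vertex $v$ and a label $j$, consider the SBM edges from $v$ to the $n_j$ revealed SBM vertices of label $j$. Let $U_j$ be the set of non-hidden DCBM vertices of label $j$. Keep each of these edges with probability
$$\frac{cW_v\sum_{x\in U_j}W_x/(mn)}{c'n_j/(2n)}\le\frac{\vartheta+o(1)}{a'\varepsilon'}<1,$$
where the bound holds with high probability. Redirect each kept edge to an independent vertex of $U_j$, chosen with probability proportional to its weight.

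By Poisson thinning, the result has the law of the DCBM up to total variation $o(1)$. Run the assumed algorithm on it, and copy its guesses on the hidden vertices back to the SBM. Together with the revealed labels, this gives accuracy at least $\varepsilon'+g/2-o(1)$ along the subsequence, which beats BP. ■

## Appendix D. Proof of Theorem 3

For a channel $K$, let $r_i$ be the likelihood of its output on input $i$, relative to the marginal law of the output. Define $\chi(K)=\frac1k\sum_i\mathbb E(r_i-1)^2$, with expectation under that marginal. Then $\chi(K)\le k$.

**Lemma 19** *There is $C=C(k)$ such that $\chi(K^{[s]})\le y+Cy^{3/2}$ for all $K$ and $s$, where $y=s\chi(K)$.*

**Proof** We may assume $y\le1$. Let $\Gamma_{ij}=\mathbb E(r_i-1)(r_j-1)$, so that $|s\Gamma_{ij}|\le ky$ and $\sum_j\Gamma_{ij}=0$. Let $\mathbb E_0$ refer to $\mathrm{Poi}(s)$ independent samples from the marginal, and let $L_i$ be the product of $r_i$ over these samples. Then $\mathbb E_0L_i=1$ and $\mathbb E_0L_iL_j=e^{s\Gamma_{ij}}$.

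Put $\bar L=\frac1k\sum_iL_i$ and $V=\frac1k\sum_i(L_i-\bar L)^2$. Expanding the exponentials gives
$$\mathbb E_0(\bar L-1)^2=O(y^2),\qquad\mathbb E_0V\le y+O(y^2).$$
Also $\chi(K^{[s]})=\mathbb E_0[V/\bar L]$, with $0/0=0$. Since $V\le k\bar L^2$, we have $V/\bar L\le V+|1-\bar L|\sqrt{kV}$. The Cauchy–Schwarz inequality concludes. ■

**Proof of Theorem 3** Suppose that $d\lambda^2\le1$. Let $x_h=\chi(\mathcal T_0^hP)$ and $f(y)=\min(1+C\sqrt y,\ k/y)$. Passing the input through $P$ replaces the vector $(r_i-1)$ by its image under $P$, so it multiplies $\chi$ by at most $\lambda^2$. By Lemma 19,
$$x_{h+1}\le\lambda^2\,\mathbb E[W^*x_hf(W^*x_h)]=d\lambda^2x_h\,\mathbb Ef(\hat Wx_h),$$
where $\hat W$ is the size-biased version of $W^*$. With $\theta=\tau-3$, its tail is $(w/w_0)^{-\theta}$ for $w\ge w_0$. For $x>0$ and $y_1=w_0x$,
$$\mathbb Ef(\hat Wx)-1=\theta y_1^\theta\int_{y_1}^\infty(f(y)-1)\,y^{-1-\theta}\,dy.$$
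We have $f\le1/2$ on $[2k,\infty)$, so the integral is negative if $y_1\ge2k$. Otherwise it is at most
$$C\int_0^{2k}y^{-1/2-\theta}\,dy-\frac{(2k)^{-\theta}}{2\theta},$$
which is negative for all $\theta$ below some $\eta(k)>0$.

Thus $\mathbb Ef(\hat Wx)$ is continuous and less than 1 on $x>0$, which forces $x_h\to0$. By Lemma 19 and dominated convergence, the posterior of the root tends to the uniform law. So $\alpha_\ell(0,1)\to1/k$. Lemma 5, and the continuity of $\alpha_\ell(\varepsilon,1)$ at $\varepsilon=0$, give the first claim.

The second claim is the argument of Kesten and Stigum (1966). Keep at most $M$ children of each vertex, with $M$ so large that the mean number $d'$ kept at a non-root vertex satisfies $d'\lambda^2>1$. Let $\xi$ be a nonconstant eigenvector of $P$ for $\lambda$. Let $Z$ be the sum of $\xi(\sigma_x)/(\varepsilon(d'\lambda)^h)$ over the revealed vertices $x$ at depth $h$ of the pruned tree.

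Given that the root has label $i$, the mean of $Z$ is a fixed positive multiple of $\xi(i)$. Grouping pairs of vertices by the depth $r$ of their last common ancestor bounds the second moment of $Z$ by
$$O\Big(\sum_{r\ge0}(d'\lambda^2)^{-r}+\varepsilon^{-1}(d'\lambda^2)^{-h}\Big).$$
For large $h$, this is bounded independently of $\varepsilon$. By the Cauchy–Schwarz inequality, two of the conditional laws of $Z$ are then at total variation distance bounded below independently of $\varepsilon$. Since $\pi$ is uniform, $\inf_{\varepsilon>0}\mathrm{BP}(\varepsilon)>1/k$. ■
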